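# The Price of Keeping a Simulator Calibrated under Slow Hidden Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can go out of date at an action that its policy never takes, and only costly trials of that action reveal the error. Parikh et al. (2026) bound the price of detection from below by a fraction of the cost of one trial. We determine how far this bound can be raised when a strategy must protect against a whole class of drifts. We work in the one-state, two-action case of their model, with at most $K$ latent regimes, an unknown time-invariant mechanism, a slow drift, a long horizon $T$, and a large fleet. We count the trials made where nothing has changed. Detecting every calibration error of size $\varepsilon$, at fixed size and power, takes about $K^{1/2}\varepsilon^{-2}\log T$ trials. Estimating the error to accuracy $\varepsilon$ in every period takes about $K^{2/3}\varepsilon^{-2}\log T$ trials if they are prespecified, and about $K^{1/2}\varepsilon^{-2}\log T$ if they may depend on the record. The lower and upper bounds agree up to factors polylogarithmic in $K$, $1/\varepsilon$, and $\log T$.

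## 1 Introduction

An operator who runs a fleet on the advice of a simulator sees outcomes only for the recommended action. If the response to another action drifts, nothing in these data shows it. Finding out requires *departures*, that is, trials of the other action, and each departure loses value if the simulator was right all along.

Parikh et al. (2026) make this tension precise. By their Theorem 6, a detector of size $\alpha$ and power $1-\vartheta$ costs at least $\Delta(1-\alpha-\vartheta)$ in an unchanged system, where $\Delta$ is the cost of one departure. That bound concerns a single alternative, and it does not grow with the horizon. Their procedure, in contrast, renews its budget at regular reviews, so its allowance grows linearly in the horizon. We ask: *how much must an operator who does not know the drift pay to detect it, and how much to keep the simulator accurate?*

Our answer combines two features of their model. The mechanism that moves the latent variable does not change over time, and in their structural results the latent variable has finitely many values, called regimes. A chain with $K$ regimes is an imprecise clock, so a drift that arrives late cannot arrive abruptly. Tests can therefore become rarer as the system ages.

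We study one observed state and two actions. The drift needs at least order $K\log(K/\varepsilon)$ periods to produce an error of size $\varepsilon$, the horizon is at least the fourth power of the time it needs, and the fleet can supply a new unit for each departure. The table gives the least loss in an unchanged system, in units of $\Delta\varepsilon^{-2}\log T$ and up to factors polylogarithmic in $K$, $1/\varepsilon$, and $\log T$.

| Task | Prespecified departures | History-dependent departures |
|---|---|---|
| Detect an error of size $\varepsilon$, at fixed size and power | $K^{1/2}$ (Theorem 1) | $K^{1/2}$ (Theorem 1) |
| Estimate the error to accuracy $\varepsilon$ in every period | $K^{2/3}$ (Theorem 2) | $K^{1/2}$ (Theorem 3) |

The exponent $2/3$ is our main result. Its lower bound comes from a fleet in which about $K^{1/3}$ weak recurrent shifts come into phase at an unknown date. Its upper bound shows that no $K$-regime drift in our class is essentially harder.

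Section 2 places these results among earlier work, and Sections 3 and 4 give the model and the two tasks. Sections 5 and 6 state the theorems, and Section 7 discusses their limits. Appendix A proves the lower bounds, and Appendices B and C prove the upper bounds.

## 2 Related Work

In nonstationary bandits, protection against change has a cost polynomial in the horizon (Garivier and Moulines, 2011; Besbes et al., 2014). The closest result is that of Sahu and Wells (2026), who price inference on the current effects of all arms under smoothness alone. For a drift of $\lambda$ per period, their minimax regret contains a term of order $\varepsilon^{-2}(1+\lambda T/\varepsilon)$. These models place no limit on the number of latent regimes.

The mean response of a $K$-regime chain satisfies a linear recurrence of order $K$. Ostrovskii (2024), following Juditsky and Nemirovski, shows that the minimax risk of denoising such sequences is nearly linear in $K$, and his guarantee is weaker for filters that use only past data. Rates sublinear in $K$ must therefore use more than the recurrence.

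Several results describe the imprecision of a finite chain. Aldous and Shepp (1987) show that the Erlang distribution is the least variable phase-type distribution. Norris et al. (2017) bound the point probabilities of hitting times, and our first lower bound uses the same pure-birth chain as their extremal example. Dmitriev and Dynkin (1946) confine each eigenvalue to a sector, and Barato and Seifert (2017) study the coherence of noisy cycles. Our second lower bound superposes such cycles. Its balance between few coordinates and many candidate coordinates parallels the estimation of a sum of sparse means (Collier et al., 2017).

Relative to this work, we determine the price of detection and recalibration for a finite latent chain and separate prespecified from history-dependent collection. The proofs use several standard devices: change of measure (Lai and Robbins, 1985), Lindeberg replacement, Blaschke products, the median of means, and batches of geometrically varying size (Levin, 1987).

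## 3 Setting

We specialize the model of Parikh et al. (2026) to the observed state and actions of their hidden-drift instance, and we allow noisy outcomes.

### 3.1 Units, Record, and Strategies

There are $n$ independent units, periods $t=0,\dots,T$, one observed state, and two actions $a_0$ and $a_1$. In each period every unit receives an action and returns an outcome in $\{-1,1\}$. The *record* consists of the actions and outcomes so far.

A *strategy* chooses the actions from the record and from its own randomization. It is *prespecified* if it uses the randomization only. A *departure* is a unit-period with action $a_1$, and $N$ is the number of departures. A unit is *fresh* until its first departure.

### 3.2 Assumptions

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. We fix a gap $\Delta$ and a tolerance $\varepsilon$, both in $(0,1/32]$.

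**Assumption 1 (Finite common mechanism).** Each unit is in one of at most $K$ unobserved regimes, with initial distribution $\nu$. In regime $y$ under action $a$, its outcome has mean $\theta(a,y)$, and its next regime is drawn independently from $M_a(y,\cdot)$.

**Assumption 2 (Calibration and hiddenness).** We have $\theta(a_0,\cdot)\equiv0$ and $\sum_y\nu(y)\theta(a_1,y)=-\Delta$. The historical data enter only through the simulator's two responses, $0$ and $-\Delta$.

**Assumption 3 (Bounded drift).** The response $\theta(a_1,\cdot)$ is $1$-Lipschitz for some metric on the regimes. Under every strategy, a unit's regime distribution moves by at most $\lambda$ per period in the associated Wasserstein-1 distance.

**Assumption 4 (Slow drift and long horizon).** For a sufficiently large absolute constant $C_0$,
$$K\ge C_0,\qquad T_0:=\varepsilon/\lambda\ \ge\ C_0K\log(K/\varepsilon),\qquad T\ge T_0^4 .$$

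Assumptions 1–3 follow the source model. As in its benchmark, the mechanism starts to move the regime distribution when calibration ends. We require neither mixing nor reversibility, and a shift may reverse many times. Assumption 4 is our own restriction on the parameters.

Let $\mathcal P$ be the class of processes that satisfy Assumptions 1–3. The operator knows $K$, $\lambda$, $\Delta$, and $T$, and nothing else about the process. The *unchanged process* $P_0$ has $\theta(a_1,\cdot)\equiv-\Delta$.

## 4 The Problem

The simulator recommends $a_0$ in every period. Along this policy, its *calibration error* at the untried action is
$$f(t):=\nu M_{a_0}^t\,\theta(a_1,\cdot)+\Delta .$$
Thus $f(0)=0$ and $|f(t+1)-f(t)|\le\lambda$. Outcomes under $a_0$ carry no information, so a departure by a fresh unit at period $t$ returns an independent outcome with mean $f(t)-\Delta$. The *no-change loss* of a strategy is its loss of value under $P_0$,
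$$\operatorname{loss}:=\Delta\,\mathbb E_0[N].$$

A *detector* is an event determined by the record and the randomization. It has size $\alpha$ if its probability under $P_0$ is at most $\alpha$. It has power $1-\vartheta$ if its probability is at least $1-\vartheta$ under every $P\in\mathcal P$ with $\max_{t\le T}f(t)\ge\varepsilon$. At $\varepsilon=\Delta$, these are the processes in which the untried action catches up with the recommended one.

A strategy is *$\varepsilon$-calibrating* if it reports estimates $\hat f(t)$, each computed from the record through period $t$, such that
$$\mathbb E_P\big[(\hat f(t)-f(t))^2\big]\le\varepsilon^2\qquad\text{for all }t\le T\text{ and }P\in\mathcal P.$$

> **Problem statement.** Find the least no-change loss of a strategy that admits a detector of given size and power, and the least no-change loss of an $\varepsilon$-calibrating strategy. Determine whether prespecifying the departures raises either one.

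We write
$$S:=\Delta\,\varepsilon^{-2}\log T,\qquad \Lambda:=\log\big(K\varepsilon^{-1}\log T\big).$$
Our lower bounds hold for every $n$, even if $\nu$ and $\theta$ are known. Our strategies use a fresh unit for each departure, so the upper bounds require $n$ to be at least the largest number of departures that the strategy can make.

## 5 The Price of Detection

**Theorem 1 (Detection).** *Let Assumptions 1–4 hold and let $\alpha,\vartheta\in(0,1/4]$.*

*(i) Every strategy that admits a detector of size $\alpha$ and power $1-\vartheta$ has*
$$\operatorname{loss}\ge c\,K^{1/2}S\log(1/\vartheta).$$

*(ii) There is a prespecified strategy with an alarm rule whose false-alarm probability under $P_0$ is at most $\alpha$. Under each $P\in\mathcal P$, if $t\le T$ is the first period with $|f(t)|\ge\varepsilon$, the alarm sounds by period $t$ with probability at least $1-\vartheta$. The strategy always has*
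$$\Delta N\le C\Lambda^5\Big(\Lambda+\log\frac{\log(1/\vartheta)}{\alpha}\Big)K^{1/2}S\log(1/\vartheta).$$

The proofs are in Appendices A.1 and C.1. A chain of $K$ stages can produce a temporary shift near period $t$ that lasts about $t/\sqrt K$ periods. Covering all such shifts takes about $\sqrt K$ test dates each time the age of the system doubles. Part (ii) shows that cycles and cancellations between regimes do not hide a drift much better. It also shows that a timely alarm costs little more than a verdict at the end of the horizon.

## 6 The Price of Recalibration

### 6.1 Prespecified Collection

**Theorem 2 (Prespecified recalibration).** *Let Assumptions 1–4 hold.*

*(i) Every prespecified $\varepsilon$-calibrating strategy has*
$$\operatorname{loss}\ge c\,K^{2/3}S/\log K .$$

*(ii) There is a prespecified $\varepsilon$-calibrating strategy that always has*
$$\Delta N\le C\,K^{2/3}S\log^4(K/\varepsilon).$$

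The proofs are in Appendices A.2 and C.2. Informally, a cycle needs about $F$ regimes to stay coherent for $F$ revolutions, so $K$ regimes support $m\approx K/F$ such cycles. Give each cycle the amplitude $\varepsilon/m$ and let all of them peak at one unknown date. Observing the peak directly takes about $F/\varepsilon^2$ departures. Predicting it by learning the cycles takes about $m^2/\varepsilon^2$. The two costs meet at $F=K^{2/3}$.

### 6.2 History-Dependent Collection

**Theorem 3 (History-dependent recalibration).** *Let Assumptions 1–4 hold and let $n\ge C\Lambda^7K^{2/3}\varepsilon^{-2}\log T$. The least no-change loss of an $\varepsilon$-calibrating strategy lies between $c\,K^{1/2}S$ and $C\Lambda^7K^{1/2}S$.*

The proofs are in Appendices A.1 and C.3. The strategy runs the experiment of Theorem 1 and starts the experiment of Theorem 2 only after an alarm. When $T$ and $1/\varepsilon$ are polynomial in $K$, prespecification therefore multiplies the least no-change loss by $K^{1/6+o(1)}$. A single decision based on the record recovers that factor.

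## 7 Conclusion

In the one-state, two-action model with finitely many regimes and slow drift, protection against hidden drift has a price that is essentially logarithmic in the horizon and sublinear in the number of regimes. Spending a fixed amount at every review is far more than a long horizon requires. A prespecified experiment is nearly optimal for detection, and it is polynomially suboptimal in $K$ for recalibration.

Several questions remain. Our bounds differ by logarithmic factors and do not cover faster drifts. The estimator of Theorem 2(ii) searches over chains, and we do not claim that it is efficient to compute. In the example behind Theorem 2(i), a departure freezes the unit's regime. The source model permits this, and the proof needs it only against designs that test a unit more than once. We do not know whether such designs do better when actions cannot affect regimes. Finally, we do not determine how many departures a history-dependent strategy needs once a drift has occurred.

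---

## Appendix A: Lower Bounds

### A.1 A chain of stages (Theorem 1(i) and the lower bound of Theorem 3)

For $\rho\in[K/T,\,1/(16T_0)]$ we define a process $P_\rho$ on the regimes $0,\dots,K-1$. A unit starts at $0$ and, whatever its action, advances by one with probability $\rho$ per period until it reaches $K-1$. Put $\kappa=\lfloor K/2\rfloor$ and $R=\{y:|y-\kappa|\le3\sqrt\kappa\}$, and let
$$\theta(a_1,y)=-\Delta+8\varepsilon\mathbf 1\{y\in R\}.$$
For the metric $8\varepsilon\mathbf 1\{y\ne y'\}$ the drift is at most $8\varepsilon\rho\le\lambda$, so $P_\rho\in\mathcal P$.

We have $f(u)=8\varepsilon q_u(\rho)$, where $q_u(\rho)=\Pr[\mathrm{Bin}(u,\rho)\in R]$. Chebyshev's inequality gives $f(t_\rho)\ge6\varepsilon$ at $t_\rho=\lceil\kappa/\rho\rceil\le T$.

Let $N_u$ be the number of departures in period $u$. Given the regime paths, a departure contributes at most $C\varepsilon^2$ to the Kullback–Leibler divergence if the unit is in $R$, and zero otherwise. The paths do not depend on the actions, so convexity and the chain rule give
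$$\mathrm{KL}(P_0\|P_\rho)\le C\varepsilon^2\sum_u\mathbb E_0[N_u]\,q_u(\rho).$$

For $1\le y\le u$, the beta integral gives $\int_0^1\Pr[\mathrm{Bin}(u,\rho)=y]\,d\rho/\rho=1/y$. Hence $\int_0^1q_u(\rho)\,d\rho/\rho\le C/\sqrt K$ for every $u$. By Assumption 4, the range of $\rho$ has mass at least $\frac14\log T$ under $d\rho/\rho$. Some $\rho$ therefore satisfies
$$\mathrm{KL}(P_0\|P_\rho)\le\frac{C\varepsilon^2\,\mathbb E_0[N]}{\sqrt K\log T}.\tag{1}$$

If the strategy admits a detector, data processing bounds the left side of (1) below by $(1-\alpha)\log(1/\vartheta)-\log2\ge\frac14\log(1/\vartheta)$. This proves Theorem 1(i).

If the strategy is $\varepsilon$-calibrating, the event $\{\hat f(t_\rho)>3\varepsilon\}$ has probability at most $1/9$ under $P_0$ and at least $8/9$ under $P_\rho$. The left side of (1) is then at least $c$, which proves the lower bound of Theorem 3. ∎

### A.2 Cycles that come into phase (Theorem 2(i))

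Put $m=\lfloor(K/804)^{1/3}\rfloor$, $F=m^2$, and $L=400F$. We first choose a time scale at which the design is thin, and then build two mixtures of processes that it cannot distinguish.

*Step 1: the scale.* For each unit $\iota$ that departs, let $u_\iota$ be the period of its first departure and $r_\iota$ its number of departures, so that $N=\sum_\iota r_\iota$. For a power of two $H\in[T_0^3,T/2]$, set
$$\bar\rho=2FL/H,\qquad b_\iota=\min(1,\bar\rho u_\iota),\qquad V_H=\sum_{\iota:\,u_\iota<2H}r_\iota b_\iota^2 .$$
For a fixed unit, the sum of $b_\iota^2$ over the powers of two $H>u_\iota/2$ is at most $C\log K$. There are at least $c\log T$ admissible values of $H$, so we may fix one with
$$\mathbb E[V_H]\le C\,\mathbb E[N]\log K/\log T.\tag{2}$$

*Step 2: the cycles.* For $j=1,\dots,F$ let $\omega_j=2\pi j/H$, which is less than $2\pi/L$. Choose $\rho_j\in(0,1)$ so that
$$z_j:=1-\rho_j+\rho_je^{2\pi i/L}$$
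has argument $\omega_j$. Then $\rho_j\sin(2\pi/L)\le\omega_j\le\rho_j\tan(2\pi/L)$, so $200/H\le\rho_j\le\bar\rho$. Also $|z_j|^2\ge1-\rho_j(2\pi/L)^2$. For $H\le t<2H$ it follows that
$$|z_j|^t\ge1-8\pi^2F/L\ge0.8,\qquad(1-\rho_j)^t\le e^{-200}.\tag{3}$$

A process is indexed by a date $t\in[H,2H)$, by indices $j_1,\dots,j_m\in\{1,\dots,F\}$, and by $\sigma_1,\dots,\sigma_m\in\{\pm1\}$. Each unit belongs to one of $m$ cycles, chosen uniformly, and starts in a dormant position.

Under $a_0$, a unit of cycle $l$ advances with probability $\rho_{j_l}$ per period. After $B\ge1$ advances its position is $B\bmod L$. The unit also carries a label $Z\in\{\pm1\}$, redrawn in each period. The label has mean zero in the dormant position, and otherwise has mean
$$\tfrac12\sigma_l\cos\big(2\pi B/L-\omega_{j_l}t\big).$$
The response to $a_1$ is $-\Delta+8\varepsilon Z$. Action $a_1$ moves the unit to an absorbing regime that keeps its current label. There are $2m(L+1)+2\le K$ regimes.

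At period $u$, the mean label of a fresh unit is
$$x(u)=\frac1{2m}\sum_{l=1}^m\sigma_l\,g_{j_l}(u),\qquad g_j(u)=\operatorname{Re}\big[e^{-i\omega_jt}\zeta_j(u)\big],\qquad\zeta_j(u)=z_j^u-(1-\rho_j)^u,$$
and $f=8\varepsilon x$. Since $\zeta_j(u)=\mathbb E[e^{2\pi iB/L};B\ge1]$ for $B\sim\mathrm{Bin}(u,\rho_j)$, we have $|\zeta_j(u)|\le\min(1,\bar\rho u)$. By (3), $f(t)\ge3\varepsilon$ if all $\sigma_l=1$, and $f(t)\le-3\varepsilon$ if all $\sigma_l=-1$.

We verify Assumption 3. Under any strategy, a unit's first departure time $\tau$ is independent of its regime path under $a_0$. Its mean label at period $u$ is thus $\mathbb E\,x(\min(u,\tau))$, which changes by at most $\bar\rho$ per period. Use the metric
$$|\theta(a_1,y)-\theta(a_1,y')|+\tfrac\lambda2\mathbf 1\{y\ne y'\}.$$
Coupling the labels optimally bounds the drift by $8\varepsilon\bar\rho+\lambda/2$. This is at most $\lambda$, because $H\ge K^2T_0\ge12800\,m^4T_0$.

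*Step 3: the information in one unit.* Condition on the design. Let $q_\pm$ be the probability mass function of $r_\iota$ independent outcomes with mean $-\Delta\pm8\varepsilon$. The outcomes of the departures of unit $\iota$ have mass function $q_{x(u_\iota)}$, where
$$q_x=\tfrac{1+x}2q_++\tfrac{1-x}2q_- .$$
We can write $q_{x+v}=q_x(1+v\xi_\iota)$ with $\xi_\iota=(q_+-q_-)/(2q_x)$. For $|x|\le1/2$, the variable $\xi_\iota$ has mean zero under $q_x$, and
$$\mathbb E\xi_\iota^2\le\sum\frac{(q_+-q_-)^2}{q_++q_-}\le2\sum\big(\sqrt{q_+}-\sqrt{q_-}\big)^2\le2\,\mathrm{KL}(q_+\|q_-)\le Cr_\iota\varepsilon^2.$$
We reveal to the estimator the date $t$ and all outcomes of the units with $u_\iota<2H$. This includes every informative part of the record through $t$.

*Step 4: reversing one cycle.* Let $j_1,\dots,j_m$ be independent and uniform. We compare $\sigma_l=1$ with $\sigma_l=-1$, holding fixed the date and the parameters of the other cycles. Let $Q$ be the product distribution obtained by deleting term $l$ from $x$. Relative to $Q$, the two distributions have densities
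$$\frac1F\sum_{j=1}^F\prod_\iota\Big(1\pm\frac{g_j(u_\iota)\,\xi_\iota}{2m}\Big).$$
Their difference is
$$2\sum_{|I|\text{ odd}}\mu_I(t)\prod_{\iota\in I}\frac{\xi_\iota}{2m},\qquad\mu_I(t):=\frac1F\sum_{j=1}^F\prod_{\iota\in I}g_j(u_\iota),$$
where $I$ ranges over sets of revealed units. The products are orthogonal under $Q$, so the total variation distance satisfies
$$\mathrm{TV}^2\le\sum_{|I|\text{ odd}}\mu_I(t)^2\prod_{\iota\in I}\frac{Cr_\iota\varepsilon^2}{m^2}.\tag{4}$$
This bound does not involve the other cycles, so it survives averaging over their indices.

*Step 5: averaging over the date.* Let $t$ be uniform on the integers of $[H,2H)$. Expanding the real parts writes $\mu_I(t)$ as an average of $2^{|I|}$ functions of the form
$$\frac1F\sum_{j=1}^FG_j\,e^{-2\pi i\,jdt/H},\qquad d\text{ odd},\qquad|G_j|\le\prod_{\iota\in I}b_\iota .$$
The coefficients $G_j$ do not depend on $t$, because the design is prespecified. Since $d$ is odd and $H>F$ is a power of two, these $F$ exponentials are orthonormal in $t$. Hence
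$$\mathbb E_t\,\mu_I(t)^2\le F^{-1}\prod_{\iota\in I}b_\iota^2 .$$

We now reverse the $m$ cycles one at a time. By (4) and Jensen's inequality, the distance between the all-positive and all-negative mixtures, averaged over $t$, is at most
$$\frac m{\sqrt F}\Big(e^{C\varepsilon^2V_H/m^2}-1\Big)^{1/2}=\Big(e^{C\varepsilon^2V_H/m^2}-1\Big)^{1/2}.$$

Suppose that $\mathbb E[V_H]\le cm^2/\varepsilon^2$ for a small enough $c$. By Markov's inequality, this bound is at most $1/4$ with probability at least $3/4$ over the design. The average distance is then at most $1/2$.

If the common sign of the $\sigma_l$ is uniform, the sign of $\hat f(t)$ therefore misses it with probability at least $1/4$. The average squared error is at least $9\varepsilon^2/4$, which contradicts $\varepsilon$-calibration. Thus $\mathbb E[V_H]>cm^2/\varepsilon^2$, and (2) gives the claim. ∎

## Appendix B: Signals of a Finite Chain

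A *$K$-signal* is a sequence $f(u)=\nu M^u\theta$, where $M$ is a stochastic matrix on at most $K$ states, $\nu$ is a distribution, and $\max|\theta|\le2$. The calibration error is a $K$-signal. Half the difference of two $K$-signals is a $2K$-signal, as we see by placing the two chains side by side.

We first bound the set of frequencies at which a chain can resonate. We then approximate its signals by sparse trigonometric polynomials, and finally bound their present value through their past.

**Lemma 1 (Resonant frequencies).** *Let $A$ be a nonnegative $K\times K$ matrix with row sums at most one, and let $\pi>0$ be a distribution with $\pi A\le\pi$. Take norms in $L^2(\pi)$. Let $\mathcal B_\gamma$ be the set of $\omega$ such that $\|(e^{i\omega}-A)\varphi\|\le\gamma$ for some unit vector $\varphi$. If $0<8\gamma\le x\le x'\le1/4$, then*
$$\operatorname{Leb}\big(\mathcal B_\gamma\cap\{x\le|\omega|\le x'\}\big)\le CK\gamma\Big(x'+\frac\gamma x\log\frac x\gamma\Big).$$

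*Proof.* By Jensen's inequality, $A$ is a contraction. We first treat the band $x\le|\omega|\le2x$. Put
$$h=\lfloor1/x\rfloor,\qquad G_y=\sum_{u=0}^{h-1}A^u(y,y),\qquad\bar G=1+\frac{8\gamma}{x^2}\log\frac x\gamma,\qquad E=\{y:G_y\le2\bar G\}.$$

*Step 1: a resonant vector has half its mass on $E$.* Let $\omega\in\mathcal B_\gamma$ lie in the band, with unit vector $\varphi$, and put $w_y=\pi_y|\varphi_y|^2$. Telescoping gives $\|A^u\varphi-e^{i\omega u}\varphi\|\le u\gamma$. Therefore
$$\sum_{y,y'}\pi_yA^u(y,y')\,|\varphi_{y'}-e^{i\omega u}\varphi_y|^2\le2-2\operatorname{Re}\langle A^u\varphi,e^{i\omega u}\varphi\rangle\le2u\gamma .$$
For $1\le u<h$ we have $|1-e^{i\omega u}|\ge xu/2$. Keeping only the terms with $y'=y$ yields
$$\sum_yw_yA^u(y,y)\le\min\{1,\,8\gamma/(x^2u)\}.$$
The integral of the right side over $0<u<1/x$ is at most $\bar G-1$, so $\sum_yw_yG_y\le\bar G$. By Markov's inequality, $\|\mathbf 1_E\varphi\|^2\ge1/2$.

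*Step 2: the resolvent is large on $E$.* Let $a=1-4\gamma$ and $R=(I-ae^{-i\omega}A)^{-1}$. The vector
$$\varphi-(1-a)R\varphi=aR(\varphi-e^{-i\omega}A\varphi)$$
has norm at most $1/4$. Hence $(1-a)\|\mathbf 1_ER\|_{\mathrm{HS}}\ge1/3$, where HS denotes the Hilbert–Schmidt norm. For every real $\omega$,
$$R+R^*-I=R(I-a^2AA^*)R^*\succeq(1-a)RR^*.$$
The diagonal entries of the left side are
$$\Gamma_y(\omega)=\sum_{u\in\mathbb Z}a^{|u|}A^{|u|}(y,y)e^{-i\omega u}.$$
They are thus nonnegative everywhere, and $\sum_{y\in E}\Gamma_y(\omega)\ge1/(36\gamma)$ at each point of $\mathcal B_\gamma$ in the band.

*Step 3: integration.* The Fejér kernel $\Phi(\omega)=\sum_{|u|<h}(1-|u|/h)e^{i\omega u}$ is nonnegative, and it is at least $h/3$ on the band. For $y\in E$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Phi\,\Gamma_y\le2G_y\le4\bar G .$$
The part of $\mathcal B_\gamma$ in the band therefore has measure at most
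$$CK\gamma\bar G/h\le CK\gamma\big(x+(\gamma/x)\log(x/\gamma)\big).$$
Summing over the bands that start at $x,2x,4x,\dots\le x'$ completes the proof. ∎

We now fix $k=\lceil C_1\log(K/\varepsilon)\rceil$ and $\beta=\lceil C_2K\rceil$, where $C_1$ and $C_2$ are large absolute constants. Let $q$ be the distribution of a sum of $k$ independent uniform variables on $\{0,\dots,\beta-1\}$. For $u\ge k\beta$, define the backward average
$$\tilde f(u)=\sum_vq_vf(u-v).$$
A quantity is *negligible* if it is at most $C(Kk)^C2^{-k}$, with $C$ independent of $C_1$.

**Lemma 2 (Sparse approximation).** *Let $f$ be a $K$-signal, let $t\ge16k\beta$, and put $\omega_j=\pi j/t$. There is a trigonometric polynomial $p(u)=\sum_{j\in J}c_je^{i\omega_ju}$, with $\sum|c_j|^2\le4$, such that $|\tilde f-p|$ is negligible on $[t/2,t]$ and*
$$\max_{j\in J}|j|\le CKk^2,\qquad\#\{j\in J:|j|>F\}\le CKk^3/F\quad\text{for all }F\ge1.\tag{5}$$
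*In particular, $|J|\le C\sqrt K\,k^{3/2}$.*

*Proof. Step 1: a reference distribution.* Let $r=1-1/t$, $A=rM$, and $\mu=(1-r)\sum_{u\ge0}r^u\nu M^u$. We discard the states outside the support of $\mu$ and take norms in $L^2(\mu)$. Then $\mu A\le\mu$ and $\|M-A\|\le1/(t-1)$. Moreover,
$$\sum_u(1-r)r^u\sum_y\frac{(\nu M^u)_y}{\mu_y}\le K,$$
and the periods $u\le t/8$ carry at least $1/9$ of the weights $(1-r)r^u$. Hence, for some $s\le t/8$, the density $g=\nu M^s/\mu$ satisfies $\|g\|^2\le\sum_yg_y\le9K$. For $u\ge s$ we have $f(u)=\langle M^{u-s}\theta,g\rangle$.

*Step 2: the frequencies.* Let $b=\lfloor t/(16k)\rfloor$ and $\Omega=2\pi/\beta$. Call $\omega$ *resonant* if $\|(e^{i\omega}-M)\varphi\|<4/b$ for some unit vector $\varphi$. Let $J$ be the set of $j$ such that $\omega_j$ is resonant and $|\omega_j|\le\Omega$. For $j\in J$, the interval of radius $1/b$ around $\omega_j$ lies in $\mathcal B_\gamma$, with $\gamma=6/b$.

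Let $d_F=\#\{j\in J:|j|>F\}$, and suppose that $F\ge Ck$ and $d_F\ge1$. The union of the corresponding intervals has measure at least $c\max(d_F,k)/t$. Lemma 1, with $x=\pi F/(2t)$ and $x'=2\Omega$, gives
$$\max(d_F,k)\le CkK\Omega+CKk^2\,\frac{\log F}F .$$
We choose $C_2$ so that the first term is at most $k/2$, and we absorb it into the left side. It follows that $F/\log F\le CKk$, so $F\le CKk^2$, and then that $d_F\le CKk^3/F$. For $F<Ck$, the bound follows from the case $F=Ck$ by adding $O(k)$ indices. This proves (5).

*Step 3: the other frequencies contribute little.* Let $\chi$ be the indicator of the integers in $[3t/16,5t/4]$, convolved $k$ times with the uniform distribution on $\{0,\dots,b-1\}$. Write $\nabla\chi(u)=\chi(u)-\chi(u-1)$. Then $\chi=1$ on $[t/4,5t/4]$ and $|\nabla^k\chi|\le(2/b)^k$. All of $\chi,\nabla\chi,\dots,\nabla^k\chi$ are supported in $[3t/16,21t/16]$. Define
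$$Y_\chi(\omega)=\frac1{2t}\sum_u\chi(u)e^{-i\omega u}M^{u-s}\theta .$$
Summation by parts gives $(I-e^{-i\omega}M)Y_\chi=Y_{\nabla\chi}$. At a nonresonant frequency, $k$ applications of this identity give $\|Y_\chi\|\le(b/4)^k\|Y_{\nabla^k\chi}\|$. Since $\|M^u\theta\|\le2$, Parseval's identity on $\mathbb Z/2t\mathbb Z$ yields
$$\sum_{\omega_j\text{ nonresonant}}\|Y_\chi(\omega_j)\|^2\le4\cdot4^{-k}.$$

The Fourier coefficients of $q*(\chi f)$ on $\mathbb Z/2t\mathbb Z$ are $c_j=\hat q(\omega_j)\langle Y_\chi(\omega_j),g\rangle$, and $\sum_j|\langle Y_\chi(\omega_j),g\rangle|^2\le4$. We have $|\hat q|\le1$ everywhere and $|\hat q(\omega)|\le2^{-k}$ for $\Omega\le|\omega|\le\pi$. Hence $\sum_{j\notin J}|c_j|^2\le CK4^{-k}$. With $p$ formed from the coefficients in $J$, the error $e=\tilde f-p$ satisfies
$$\sum_{5t/16\le u\le5t/4}|e(u)|^2\le CtK4^{-k}.$$

*Step 4: a pointwise bound.* We use a standard projection argument (see Ostrovskii, 2024, Proposition 2.2). Let $\ell=\lfloor t/8\rfloor$. The vectors $(e(v),\dots,e(v+\ell-1))$, for $v\ge k\beta$, lie in one subspace of dimension at most $K+|J|$. The orthogonal projection onto this subspace has a diagonal entry at most $(K+|J|)/\ell$.

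For $u\in[t/2,t]$, choose $v$ so that $u$ occupies that coordinate. The window lies in $[3t/8,9t/8]$, and so $|e(u)|^2\le C(K+|J|)K4^{-k}$. ∎

For a vector $\psi$ indexed by $0,\dots,t$, write $\psi\cdot f=\sum_{u\le t}\psi_uf(u)$, and let $\|\psi\|$ be its Euclidean norm.

**Lemma 3 (The present from the past).** *Let $t\ge16k\beta$. Up to negligible additive terms, the following hold for every $K$-signal $f$.*

*(i) $\displaystyle|\tilde f(t)|\le\Big(\frac{C\sqrt K\,k^{5/2}}t\sum_{u\le t}f(u)^2\Big)^{1/2}$.*

*(ii) For each integer $1\le F\le Kk^2$, there are a vector $\psi^0$ and a set $\Psi$ of at most $3\cdot4^k$ vectors, none depending on $f$, such that*
$$|\tilde f(t)|\le|\psi^0\cdot f|+\frac{CKk^3}F\max_{\psi\in\Psi}|\psi\cdot f| .$$
*They satisfy $\|\psi^0\|^2\le CkF/t$ and $\|\psi\|^2\le4k/t$ for $\psi\in\Psi$.*

*Proof.* We work in the Hardy space $H^2$ of the unit disc. Put $a=1-4k/t$, and for a finite set $I$ of integers define
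$$\kappa_j(z)=\frac1{1-ae^{-i\omega_j}z},\qquad\Theta_I(z)=\prod_{j\in I}\frac{a-e^{-i\omega_j}z}{1-ae^{-i\omega_j}z}.$$
The function $\kappa_j$ is the reproducing kernel at $ae^{i\omega_j}$. The product $\Theta_I$ has modulus one on the circle, vanishes at $ae^{i\omega_j}$ for $j\in I$, and equals $a^{|I|}$ at zero.

*Step 1: a bound on the span of the kernels.* If $G$ lies in the span of $\{\kappa_j:j\in I\}$, then $G\perp\Theta_IH^2$. Consequently
$$G(0)=\langle G,1-a^{|I|}\Theta_I\rangle,\qquad\|G\|_2^2=\operatorname{Re}\langle G,(1-\Theta_I)G\rangle\le(1-a^{|I|})\|G\|_\infty^2,$$
where the inequality uses $\operatorname{Re}(1-\Theta_I)\ge0$. Since $\|1-a^{|I|}\Theta_I\|_2^2=1-a^{2|I|}$, we obtain
$$|G(0)|\le2|I|(1-a)\|G\|_\infty.\tag{6}$$

*Step 2: removing the frequencies in $I$.* Take $p$ from Lemma 2, and for any $I$ set
$$G=\sum_{v\ge0}p(t-v)a^vz^v=\sum_{j\in J}c_je^{i\omega_jt}\kappa_j,\qquad G_1=\sum_{j\in J\setminus I}c_je^{i\omega_jt}\,\overline{\Theta_I(ae^{i\omega_j})}\,\kappa_j .$$
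The $v$th Taylor coefficient of $G_1$ is $\langle G,z^v\Theta_I\rangle$. Hence $p(t)=\langle G,1-a^{|I|}\Theta_I\rangle+a^{|I|}G_1(0)$. Applying (6) to $G_1$ gives
$$|p(t)|\le\big|\langle G,1-a^{|I|}\Theta_I\rangle\big|+2|J\setminus I|\,\sup_\omega\big|(1-a)G_1(e^{i\omega})\big|.\tag{7}$$

Both expressions inside absolute values on the right have the form $\sum_{v\ge0}\phi_vp(t-v)$, where $\phi$ is determined by $I$ and $\omega$. Put $\|\phi\|_*^2=\sum_v|\phi_v|^2a^{-v}$. For the first expression,
$$\|\phi\|_*^2\le1-a^{2|I|}\le8k|I|/t .$$
For the second, $\sum_v\phi_vz^v=(1-a)\overline{\Theta_I(a\bar z)}/(1-ae^{i\omega}z)$. Integrating its squared modulus over $|z|=a^{-1/2}$ gives
$$\|\phi\|_*^2\le1-a=4k/t .$$

*Step 3: returning to $f$.* Replace each sum by $\sum_{v\le t/2}\phi_v\tilde f(t-v)$. This equals $\psi\cdot f$ for a vector with $\|\psi\|\le\|\phi\|_*$, because $q$ is a probability distribution.

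Let $Q=\sum_{j\in J}|c_j|\le2\sqrt{|J|}$. By Cauchy–Schwarz and $a^{t/2}\le e^{-2k}$, the replacement changes the sum by at most
$$C\sqrt t\,\|\phi\|_*\Big(\max_{[t/2,t]}|\tilde f-p|+Qe^{-k}\Big),$$
which is negligible when $|I|\le CKk^2$. Taking $I=J$ in (7) proves (i).

For (ii), take $I=\{-F,\dots,F\}$. We restrict the supremum in (7) to the grid $\{l2^{-k}/t:|l|\le4^k\}$, at negligible cost. Indeed, $(1-a)G_1(e^{i\omega})$ has derivative at most $Qt$ in $\omega$. For $2^k/t\le|\omega|\le\pi$ its modulus is at most $CQk2^{-k}$, because (5) gives $|\omega_j|\le2^{k-1}/t$ for $j\in J$. The count in (5) now gives (ii). ∎

## Appendix C: Upper Bounds

We fix $k$ and $\beta$ so that Appendix B applies to $2K$-signals. Taking $C_1$ large makes $2^{-k}\le\varepsilon^2/400$ and makes the negligible terms of Lemma 3 at most $\varepsilon/200$. Taking $C_0$ large in Assumption 4 gives $\lambda k\beta\le\varepsilon/200$. Thus $|\tilde f(t)-f(t)|\le\varepsilon/200$ for every $\lambda$-Lipschitz signal. These margins let the two constructions below run at tolerance $\varepsilon/2$ as well as $\varepsilon$.

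In both constructions, $H$ ranges over the powers of two in $[1,2T]$. Test dates are drawn independently and uniformly from $\{0,\dots,H-1\}$, and dates beyond $T$ are not used.

### C.1 Detection (Theorem 1(ii))

Let $t$ be the first period with $|f(t)|\ge\varepsilon$. Then $t\ge T_0\ge16k\beta$, and Lemma 3(i) gives
$$\sum_{u\le t}f(u)^2\ge t\varepsilon^2/D,\qquad D:=C\sqrt K\,k^{5/2}.$$
Let $\mathcal D$ be the set of $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge\varepsilon/(4\sqrt D)$, so that $|\mathcal D|\le Ck$. Put
$$p_\delta=\frac{\varepsilon^2}{16D|\mathcal D|\delta^2}\le1 .$$

Take $H$ with $t<H\le2t$. The periods with $|f|\le\varepsilon/(2\sqrt D)$ contribute at most $H\varepsilon^2/(4D)$ to the sum, so the others contribute at least as much. Each of the others has $\delta<|f|\le2\delta$ for some $\delta\in\mathcal D$. Hence, for some $\delta$, at least $p_\delta H$ periods $u\le t$ have $|f(u)|>\delta$.

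For each $H$ and each $\delta\in\mathcal D$, the strategy draws $\lceil2p_\delta^{-1}\log(1/\vartheta)\rceil$ dates. Let $n_*$ be the total number of dates. At a date of level $\delta$ it tests $\lceil8\delta^{-2}\log(2n_*/\alpha)\rceil$ fresh units. The alarm sounds if their mean outcome differs from $-\Delta$ by more than $\delta/2$.

By Hoeffding's inequality, a batch mean deviates from its expectation by $\delta/2$ or more with probability at most $\alpha/n_*$. The false-alarm probability is thus at most $\alpha$.

For the pair $(H,\delta)$ found above, each date independently produces an alarm by period $t$ with probability at least $p_\delta/2$. All of them fail with probability at most $\vartheta$. Finally,
$$N\le C\,D|\mathcal D|^2\varepsilon^{-2}\log T\,\log(1/\vartheta)\log(2n_*/\alpha),$$
and $\log n_*\le C\Lambda+\log\log(1/\vartheta)$. This gives the stated bound. ∎

### C.2 Prespecified recalibration (Theorem 2(ii))

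We construct an estimator for an arbitrary $\lambda$-Lipschitz $K$-signal, without using $f(0)=0$. Put
$$F=\lceil K^{2/3}k^2\rceil,\qquad N_0=\lceil C_3K^{2/3}k^4/\varepsilon^2\rceil,$$
where $C_3$ is a large absolute constant. For each $H$, the strategy draws $N_0$ dates and tests one fresh unit at each. Thus $N\le CN_0\log T$.

For $t<16k\beta$, we report the mean of $Y+\Delta$ over the outcomes $Y$ of the tests with $H=1$. All of these occur at period $0$. The bias is at most $16\lambda k\beta$ and the variance is at most $1/N_0$, so the mean squared error is at most $\varepsilon^2$.

For $t\ge16k\beta$, we use the tests with $t<H\le2t$ and the vectors of Lemma 3(ii) for $2K$-signals. A test with date $U$ and outcome $Y$ gives the unbiased estimate
$$H\psi_U(Y+\Delta)\mathbf 1\{U\le t\}$$
of $\psi\cdot f$, with second moment at most $8t\|\psi\|^2$.

Split the $N_0$ tests into $Ck$ groups and take the median of the group means, separately for real and imaginary parts. Chebyshev's and Hoeffding's inequalities bound each error by $C\|\psi\|\sqrt{kt/N_0}$, except with probability $16^{-k}$. By a union bound, with probability at least $1-2^{-k}$ all the errors are within the tolerances
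$$e_0=Ck\sqrt{F/N_0}\quad\text{for }\psi^0,\qquad e_1=Ck/\sqrt{N_0}\quad\text{for }\psi\in\Psi .$$

Among the $\lambda$-Lipschitz $K$-signals $g$ that match all the estimates within these tolerances, choose one with the largest $g(t)$, and report $g(t)$. The maximum is attained by compactness. If there is no such signal, report zero.

On the event above, $f$ itself is a candidate. The $2K$-signal $h=(f-g)/2$ is then $\lambda$-Lipschitz, with $|\psi^0\cdot h|\le e_0$ and $|\psi\cdot h|\le e_1$ for all $\psi\in\Psi$. Lemma 3(ii) gives
$$|h(t)|\le\frac\varepsilon{100}+\frac{Ck}{\sqrt{N_0}}\Big(\sqrt F+\frac{Kk^3}F\Big)\le\frac\varepsilon{100}+\frac{CK^{1/3}k^2}{\sqrt{N_0}}\le\frac\varepsilon4 .$$
The mean squared error is therefore at most $\varepsilon^2/4+16\cdot2^{-k}\le\varepsilon^2$. ∎

### C.3 History-dependent recalibration (the upper bound of Theorem 3)

Run the strategy of Appendix C.1 with tolerance $\varepsilon/2$, $\alpha=1/K$, and $\vartheta=\varepsilon^2/16$. Let $\tau$ be its alarm period, with $\tau=\infty$ if there is no alarm. Report zero for $t\le\tau$. From period $\tau+1$, run the strategy of Appendix C.2 at tolerance $\varepsilon/2$ on fresh units, with its clock restarted.

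Given the record through $\tau$, the sequence $f(\tau+1+\cdot)$ is a $\lambda$-Lipschitz $K$-signal, and the fresh units provide independent observations of it. The event $\{t>\tau\}$ therefore contributes at most $\varepsilon^2/4$ to the mean squared error at period $t$.

The event $\{t\le\tau\}$ contributes $f(t)^2\Pr[\tau\ge t]$. If $|f(t)|\le\varepsilon/2+\lambda$, this is at most $\varepsilon^2/2$. Otherwise $|f(t-1)|>\varepsilon/2$, so $\Pr[\tau\ge t]\le\vartheta$, and the contribution is at most $4\vartheta=\varepsilon^2/4$. The strategy is thus $\varepsilon$-calibrating.

The two stages together use at most $C\Lambda^7K^{2/3}\varepsilon^{-2}\log T$ units. Under $P_0$ the second stage runs with probability at most $1/K$, and so
$$\operatorname{loss}\le C\Lambda^7K^{1/2}S+K^{-1}\,C\Lambda^4K^{2/3}S\le C\Lambda^7K^{1/2}S.\qquad\blacksquare$$
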